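\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Asymptotics of the\\
Two-Stage Maximum Score Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of the theorems of Gao, Xu and Xu
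(2020) on the convergence rate and the asymptotic distribution of the
two-stage maximum score estimator. We substitute the kernel first stage into
the criterion and work with the resulting double sum. An exact identity
describes its mean, one maximal inequality gives both the rate and tightness,
and one limit argument covers every dimension. Neither smoothness nor uniform
consistency of the first stage is assumed. The argument also removes a
logarithmic factor from the rate. In dimensions four and five, it shows that
the limit under the original normalization is zero, and identifies the
nondegenerate limit under the correct one.

\medskip\noindent\textbf{Keywords:} maximum score, two-stage estimation,
U-statistics, decoupling, small bandwidth asymptotics
\end{abstract}

\section{Introduction}

The maximum score estimator of Manski (1975, 1985) fits the binary choice model
\begin{equation}\label{eq:model}
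y_i=\ind\{X_i'\theta_0\ge\epsilon_i\},\qquad
\operatorname{med}(\epsilon_i\mid X_i)=0,
\end{equation}
by maximizing $\sum_i(y_i-\frac12)\ind\{X_i'\theta\ge0\}$. It converges at
rate $n^{-1/3}$ (Kim and Pollard, 1990), and smoothing the indicator improves
this to $n^{-2/5}$ (Horowitz, 1992). Gao, Xu and Xu (2020, GXX hereafter)
smooth the outcome instead. Their \emph{two-stage maximum score} (TSMS)
estimator is
\begin{equation}\label{eq:est}
\hat\theta\in\argmax_{\theta\in\Sp}Q_n(\theta),\qquad
Q_n(\theta):=\frac1n\sum_{i=1}^n\hat h(X_i)\ind\{X_i'\theta\ge0\},
\end{equation}
where $\hat h$ is a kernel estimator of
$h_0(x):=\E[y_i-\frac12\mid X_i=x]$ and $d$ is the number of covariates.
Their main result, stated as their Theorems 1 and 2, describes three regimes.
The limit is normal for $d<4$, the maximizer of a Gaussian process with drift
for $4\le d<6$, and a constant for $d\ge6$.

The proof in GXX treats $\hat h$ as an unknown member of a smooth function
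class. It combines entropy bounds for that class, a sup-norm rate for
$\hat h$, second-order expansions on the sphere, and the consistency and rate
theorems of Delsol and Van Keilegom (2020). It then derives the normal and
non-normal limits by different methods. We replace these steps with three
observations.

First, for the Gaussian kernel, $\E\hat h$ is exactly the sum of a function
with the sign of $x'\theta_0$ and $b^2$ times a derivative, where $b$ is the
bandwidth. This bounds the mean of the criterion on the whole sphere, so no
Taylor remainders and no separate consistency proof are needed.

Second, a sum over pairs of distinct observations is, up to a factor of four,
an average of split-sample sums. Within each split the first stage can be
held fixed. The only class over which we need uniformity is then the class of
half-spaces.

Third, the leading random part of the criterion is a U-statistic. Its variance
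has two leading terms, and the three regimes merely record how these compare
with the bias.

We obtain both theorems of GXX under fewer assumptions, and with a sharper
rate. Their statement for $4\le d<6$ turns out to hold only in a degenerate
sense, because its normalization contains a superfluous logarithm. We prove
both that statement and its nondegenerate version; see Remark~\ref{rem:log}.
We do not treat their extensions to higher-order kernels and multi-index
models.

\bigskip
\noindent The closest earlier work is GXX, which contains the only previous
proof known to us. Two insights that we use are theirs: the vanishing of $h_0$
on the hyperplane $x'\theta_0=0$ damps the jump of the indicator, and
integrating the first stage produces smoothing of Horowitz's type. Chen, Gao
and Wen (2025) develop the approach of GXX for a different, Lipschitz
criterion, and obtain asymptotic normality when
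$nb^{2d+1}/\log^2n\to\infty$ and further smoothness conditions hold. Their
results do not concern the estimator \eqref{eq:est}.

Our tools are classical. The identity for $\E\hat h$ is Gaussian integration
by parts, as in Stein (1981). The projection of a U-statistic is due to
Hoeffding (1948), and was developed for U-processes by Nolan and Pollard (1987)
and Sherman (1994). Averaging over splits is a standard form of decoupling; see
de la Pe\~na and Gin\'e (1999) and Vershynin (2018, Section 6.1). Keeping both
variance terms of a kernel U-statistic is the idea behind the small bandwidth
asymptotics of Cattaneo, Crump and Jansson (2014). Our central limit theorem
is a version of that of Jammalamadaka and Janson (1986), and we include a
proof by the martingale method of Hall (1984). The passage from the criterion
to its maximizer follows Kim and Pollard (1990) and van der Vaart and Wellner
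(1996, VW hereafter).

\section{TSMS Estimator in Binary Choice Model}

\subsection{Model Setup}

We maintain Assumption 1 of GXX, which can be stated as follows.

\begin{assumption}\label{as:basic}
The triples $(y_i,X_i,\epsilon_i)$ are i.i.d.\ and obey \eqref{eq:model} with
$\theta_0\in\Sp$. In addition:
\begin{itemize}
\item[(a)] $X_i$ has constant density $p$ on the open unit ball
$\B\subset\R^d$.
\item[(b)] The conditional distribution function $F(\epsilon\mid x)$ of
$\epsilon_i$ is $C^2$ on $\R\times\B$, with bounded derivatives of orders one
and two.
\item[(c)] $F(0\mid x)=\frac12$ and
$f(\epsilon\mid x):=\partial_\epsilon F(\epsilon\mid x)>0$ for all
$(\epsilon,x)\in\R\times\B$.
\end{itemize}
\end{assumption}

Write $w_i:=y_i-\frac12$ and $Z_i:=(w_i,X_i)$. Let $\phi_d$ be the standard
normal density on $\R^d$, let $\phi:=\phi_1$, and put
$K(x):=b^{-d}\phi_d(x/b)$ with $b=b_n$. The first stage of GXX is
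\[
\hat h(x):=\frac1n\sum_{j=1}^nk_j(x),\qquad k_j(x):=\frac{w_j}{p}K(x-X_j),
\]
and $\hat\theta$ is any measurable maximizer in \eqref{eq:est}. Throughout,
$b$ and the sequence $r=r_n$ satisfy
\begin{equation}\label{eq:band}
b\to0,\qquad nb^d\to\infty,\qquad
r\asymp\max\big\{b^2,\ (nb)^{-1/2},\ (n^2b^d)^{-1/3}\big\}.
\end{equation}
In particular $r\to0$ and $nr^2\to\infty$. We do not impose Assumption 2 of
GXX, under which $h_0$ and $\hat h$ have $d+1$ bounded derivatives and
$\hat h$ converges uniformly. (Uniform consistency fails in general, since
half of the kernel mass is lost at the boundary of $\B$.)

For the distribution theory we also suppose that
\begin{equation}\label{eq:local}
\frac rb\to0,\qquad \frac{b^2}{r}\to\alpha,\qquad
\frac{(nb)^{-1/2}}{r}\to\beta,\qquad \frac{(n^2b^d)^{-1/3}}{r}\to\gamma .
\end{equation}
This holds in each of the three regimes of GXX. Whenever we use
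\eqref{eq:local} we take $d\ge2$, since for $d=1$ the tangent space
$\theta_0^\perp$ is $\{0\}$ and the distributional statements are trivial.

Let $\Pi:=I-\theta_0\theta_0'$. We identify $x$ with $(t,v)$, where
$t:=x'\theta_0$ and $v:=\Pi x$, and write $\B_0:=\B\cap\theta_0^\perp$. Define
\begin{gather*}
V:=p\int_{\B_0}f(0\mid v)\,vv'\,dv,\qquad
\Omega:=\frac{p}{8\sqrt\pi}\int_{\B_0}vv'\,dv,\qquad
\sigma^2:=\frac{(4\pi)^{-d/2}}{4}\int_{\B_0}|v'e|\,dv,\\
A_1:=p\int_{\B_0}\Big(\tfrac12\partial_\epsilon f(0\mid v)
+\theta_0'\nabla_xf(0\mid v)\Big)v\,dv,
\end{gather*}
where $e$ is any unit vector in $\theta_0^\perp$. Then $A_1\in\theta_0^\perp$,
and $V$ and $\Omega$ are positive definite on $\theta_0^\perp$. We write $V^-$
for the Moore--Penrose inverse. Let $G$ be L\'evy's Brownian motion on
$\theta_0^\perp$, that is, the continuous centered Gaussian process with
\[
G(0)=0,\qquad \E\big(G(s)-G(\tilde s)\big)^2=\sigma^2\|s-\tilde s\|.
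\]
Let $N\sim\cN(0,\Omega)$ be independent of $G$.

The letters $c$ and $C$ denote positive constants that may change from line
to line. They do not depend on $n$, $x$, $\theta$, $\vartheta$ or $\delta$.
Inequalities are asserted for all sufficiently large $n$, and $\|\cdot\|_q$
is the $L_q$ norm of a random variable.

\subsection{Asymptotic Theory}

Let $\Pn$ be the empirical measure. Let $P$ denote integration over a new
observation $(w,x)$, with the sample held fixed. Define
\[
h_b:=\E k_1,\qquad \zeta_j:=k_j-h_b,\qquad
\lambda:=\frac{K(0)}{(n-1)p}\asymp\frac1{nb^d},
\]
and $D_\theta(x):=\ind\{x'\theta\ge0\}-\ind\{x'\theta_0\ge0\}$. Substituting
$\hat h$ into $Q_n$ and separating the terms with $i=j$ gives
\begin{equation}\label{eq:decomp}
\frac n{n-1}\big(Q_n(\theta)-Q_n(\theta_0)\big)
=M_n(\theta)+R_n(\theta)+U_n(D_\theta),
\end{equation}
where
\begin{gather*}
M_n(\theta):=P\big[(h_b+\lambda h_0)D_\theta\big],\qquad
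R_n(\theta):=(\Pn-P)\big[(h_b+\lambda w)D_\theta\big],\\
U_n(D):=\frac1{n(n-1)}\sum_{i\ne j}\zeta_j(X_i)D(X_i).
\end{gather*}
To describe local behavior we use the parametrization
\[
\theta_s:=\frac{\theta_0+rs}{\|\theta_0+rs\|},\qquad s\in\theta_0^\perp .
\]

The first term in \eqref{eq:decomp} is deterministic. It supplies the
curvature and the bias.

\begin{lem}\label{lem:drift}
Under Assumption~\ref{as:basic} and \eqref{eq:band}:
\begin{itemize}
\item[(i)] $M_n(\theta)\le-c\|\theta-\theta_0\|^2+Cb^2\|\theta-\theta_0\|$
for all $\theta\in\Sp$.
\item[(ii)] If \eqref{eq:local} holds, then
$r^{-2}M_n(\theta_s)\to\alpha A_1's-\frac12s'Vs$ uniformly on bounded sets.
\end{itemize}
\end{lem}

The next lemma shows that the second term is negligible, and bounds the
increments of the third.

\begin{lem}\label{lem:max}
Let $q:=2d$. Under Assumption~\ref{as:basic} and \eqref{eq:band}:
\begin{itemize}
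\item[(i)] For all $\delta\ge r$,
\[
\E\sup_{\|\theta-\theta_0\|\le\delta}|R_n(\theta)|
\le C\big((nr)^{-1/2}+\lambda^{1/2}\big)\,r^{1/2}\delta^{3/2}.
\]
\item[(ii)] For all $\vartheta\in\Sp$ and $\delta\ge1/n$,
\[
\Big\|\sup_{\|\theta-\vartheta\|\le\delta}|U_n(D_\theta-D_\vartheta)|\Big\|_q
\le C\Big(\frac{\delta}{\sqrt{nb}}+\sqrt{\frac{\delta}{n^2b^d}}\Big)
\le C\big(r\delta+r^{3/2}\delta^{1/2}\big).
\]
\end{itemize}
\end{lem}

\noindent Part (ii) uses only pointwise moments of the first stage, which is
why no logarithm appears. Since the center $\vartheta$ is arbitrary, it also
gives stochastic equicontinuity. The limit of the third term then comes down
to a variance calculation.

\begin{lem}\label{lem:gauss}
Under Assumption~\ref{as:basic}, \eqref{eq:band} and \eqref{eq:local}, the
process $s\mapsto r^{-2}U_n(D_{\theta_s})$ converges weakly to
$s\mapsto\beta N's+\gamma^{3/2}G(s)$, in the supremum norm on each bounded
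subset of $\theta_0^\perp$.
\end{lem}

Lemmas~\ref{lem:drift} and \ref{lem:max} give the rate.

\begin{thm}[Rate of Convergence]\label{thm:rate}
Under Assumption~\ref{as:basic}, if $b_n\to0$ and $nb_n^d\to\infty$, then
\[
\|\hat\theta-\theta_0\|
=O_p\Big(\max\big\{b_n^2,\ (nb_n)^{-1/2},\ (n^2b_n^d)^{-1/3}\big\}\Big).
\]
In particular,
\[
\|\hat\theta-\theta_0\|=
\begin{cases}
O_p(n^{-2/5}) & \text{if } d<4,\ b_n\sim n^{-1/5},\\
O_p(n^{-4/(d+6)}) & \text{if } 4\le d<6,\ b_n\sim n^{-2/(d+6)},\\
O_p\big(n^{-2/d}(\log n)^{4/d}\big) & \text{if } d\ge6,\
b_n\sim(n/\log^2n)^{-1/d}.
\end{cases}
\]
\end{thm}

\noindent This implies Theorem 1 of GXX, which requires
$nb_n^d/\log n\to\infty$ and has $(n^2b_n^d/\log n)^{-1/3}$ as its third term.
Adding Lemma~\ref{lem:gauss} gives the distribution.

\begin{thm}[Asymptotic Distribution]\label{thm:dist}
Under Assumption~\ref{as:basic}, \eqref{eq:band} and \eqref{eq:local},
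\begin{equation}\label{eq:limit}
r_n^{-1}\Pi(\hat\theta-\theta_0)\dto\argmax_{s\in\theta_0^\perp}
\Big(\gamma^{3/2}G(s)+(\alpha A_1+\beta N)'s-\tfrac12s'Vs\Big),
\end{equation}
where the maximizer exists and is unique almost surely. In particular:
\begin{itemize}
\item[(i)] For $d<4$ and $b_n\sim n^{-1/5}$,
\[
n^{2/5}\,\Pi(\hat\theta-\theta_0)\dto\cN(V^-A_1,\ V^-\Omega V^-).
\]
\item[(ii)] For $4\le d<6$ and $b_n\sim n^{-2/(d+6)}$,
\[
n^{4/(d+6)}\,\Pi(\hat\theta-\theta_0)\dto\argmax_{s\in\theta_0^\perp}
\Big(G_d(s)+A_1's-\tfrac12s'Vs\Big),
\]
where $G_4(s):=G(s)+N's$ and $G_5(s):=G(s)$.
\item[(iii)] For $d\ge6$ and $b_n\sim(n/\log^2n)^{-1/d}$,
\[
n^{2/d}(\log n)^{-4/d}\,\Pi(\hat\theta-\theta_0)\pto V^-A_1.
\]
\end{itemize}
\end{thm}

\noindent Here $\sim$ means that the ratio tends to one. Multiplying the
bandwidth by a constant $a>0$ only multiplies $\alpha,\beta,\gamma$ in
\eqref{eq:limit} by $a^2,a^{-1/2},a^{-d/3}$. Parts (i) and (iii) are the
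corresponding parts of Theorem 2 of GXX, with explicit values for the
constants whose existence it asserts.

\begin{rem}\label{rem:log}
GXX state part (ii) with the normalization $n^{4/(d+6)}(\log n)^{-1/3}$, for
some centered Gaussian process $\tilde G$ and some vector
$\tilde A_1\in\theta_0^\perp$. By Theorem~\ref{thm:rate}, the estimator so
normalized tends to zero in probability. Their statement is therefore true
with $\tilde G=0$ and $\tilde A_1=0$, a choice its wording permits.

It holds in no other way, apart from adding a random constant to $\tilde G$.
Indeed, if the maximizer is zero almost surely, then for each $s$ the centered
normal variable $\tilde G(s)-\tilde G(0)$ is bounded above by
$\frac12s'Vs-\tilde A_1's$. It must then vanish, and letting $s\to0$ along
$\tilde A_1$ gives $\tilde A_1=0$. The same reasoning shows that the limit in
our part (ii) is not a constant. Thus the form of limit described by GXX is
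correct once the logarithm is deleted.
\end{rem}

\section{Conclusion}

Written as a double sum, the TSMS criterion consists of a drift, a negligible
empirical process and a U-statistic. The drift contributes a bias of order
$b^2$ to the estimator. The U-statistic contributes errors of orders
$(nb)^{-1/2}$ and $(n^2b^d)^{-1/3}$. The phase transitions found by GXX come
from comparing these three numbers, and all their regimes are cases of
\eqref{eq:limit}. The argument relies on the criterion being linear in
$\hat h$, so their multi-index criterion, which involves the positive and
negative parts of $\hat h$, would require further work.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\noindent\hspace{-1.5em}Cattaneo, M. D., R. K. Crump, and M. Jansson (2014):
``Small Bandwidth Asymptotics for Density-Weighted Average Derivatives,''
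\emph{Econometric Theory}, 30, 176--200.

Chen, X., W. Y. Gao, and L. Wen (2025): ``ReLU-Based and DNN-Based Generalized
Maximum Score Estimators,'' arXiv:2511.19121.

de la Pe\~na, V. H., and E. Gin\'e (1999): \emph{Decoupling: From Dependence
to Independence}, Springer.

Delsol, L., and I. Van Keilegom (2020): ``Semiparametric M-Estimation with
Non-Smooth Criterion Functions,'' \emph{Annals of the Institute of Statistical
Mathematics}, 72, 577--605.

Gao, W. Y., S. Xu, and K. Xu (2020): ``Two-Stage Maximum Score Estimator,''
arXiv:2009.02854. Numbering follows the revised, three-author version.

Hall, P. (1984): ``Central Limit Theorem for Integrated Square Error of
Multivariate Nonparametric Density Estimators,'' \emph{Journal of Multivariate
Analysis}, 14, 1--16.

Hall, P., and C. C. Heyde (1980): \emph{Martingale Limit Theory and Its
Application}, Academic Press.

Hoeffding, W. (1948): ``A Class of Statistics with Asymptotically Normal
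Distribution,'' \emph{Annals of Mathematical Statistics}, 19, 293--325.

Horowitz, J. L. (1992): ``A Smoothed Maximum Score Estimator for the Binary
Response Model,'' \emph{Econometrica}, 60, 505--531.

Jammalamadaka, S. R., and S. Janson (1986): ``Limit Theorems for a Triangular
Scheme of U-Statistics with Applications to Inter-Point Distances,''
\emph{Annals of Probability}, 14, 1347--1358.

Kim, J., and D. Pollard (1990): ``Cube Root Asymptotics,'' \emph{Annals of
Statistics}, 18, 191--219.

Manski, C. F. (1975): ``Maximum Score Estimation of the Stochastic Utility
Model of Choice,'' \emph{Journal of Econometrics}, 3, 205--228.

Manski, C. F. (1985): ``Semiparametric Analysis of Discrete Response:
Asymptotic Properties of the Maximum Score Estimator,'' \emph{Journal of
Econometrics}, 27, 313--333.

Nolan, D., and D. Pollard (1987): ``U-Processes: Rates of Convergence,''
\emph{Annals of Statistics}, 15, 780--799.

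Sherman, R. P. (1994): ``Maximal Inequalities for Degenerate U-Processes with
Applications to Optimization Estimators,'' \emph{Annals of Statistics}, 22,
439--459.

Stein, C. M. (1981): ``Estimation of the Mean of a Multivariate Normal
Distribution,'' \emph{Annals of Statistics}, 9, 1135--1151.

van der Vaart, A. W., and J. A. Wellner (1996): \emph{Weak Convergence and
Empirical Processes}, Springer.

Vershynin, R. (2018): \emph{High-Dimensional Probability}, Cambridge
University Press.
\par\endgroup

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Lemmas on Half-Spaces and U-Statistics}

For $\vartheta\in\Sp$ define the slab
$S=S(\vartheta,\delta):=\{x\in\B:|x'\vartheta|\le\delta\}$. If
$\|\theta-\vartheta\|\le\delta$, then $D_\theta-D_\vartheta$ vanishes on
$\B\setminus S$. The one-dimensional marginals of $X_i$ have bounded density,
and those of $K$ are $\cN(0,b^2)$. Hence, for all $z$,
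\begin{equation}\label{eq:slab}
P(S)\le C\delta,\qquad \int_SK(x-z)\,dx\le\delta/b .
\end{equation}
We also use $K\le b^{-d}$ and two standard facts that do not involve the model.

\begin{lem}\label{lem:vc}
Let $\mathcal D$ consist of the constant function $1$ and all differences
$D_\theta-D_\vartheta$. Let $(W_i,\xi_i)$ be i.i.d.\ in $\R\times\R^d$.
Suppose that $\E|W_1|^k\le L^k\rho$ for $k\in\{2,q\}$, where $n\rho\ge1$. Then
for every $n'\le n$, with $C$ depending only on $d$,
\[
\Big\|\sup_{D\in\mathcal D}\Big|\sum_{i\le n'}
\big(W_iD(\xi_i)-\E[W_1D(\xi_1)]\big)\Big|\Big\|_q\le CL\sqrt{n\rho}.
\]
\end{lem}

\begin{proof}
For a suitably measurable VC-subgraph class with envelope $\bar F$, the $L_q$
norm of the supremum of the centered sum of at most $n$ i.i.d.\ terms is at
most $C(n^{1/2}\|\bar F\|_2+n^{1/q}\|\bar F\|_q)$, where $C$ depends only on
$q\ge2$ and the VC index (VW, Theorems 2.6.7, 2.14.1 and 2.14.5). The
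functions $(W,\xi)\mapsto W\ind\{\xi'\theta\ge0\}$, $\theta\in\R^d$, form such
a class with envelope $|W|$ (VW, Lemma 2.6.18); measurability holds because
they are jointly Borel in $(W,\xi,\theta)$. The choice $\theta=0$ covers
$D=1$, and the triangle inequality covers the differences. Finally,
$(n\rho)^{1/q}\le(n\rho)^{1/2}$.
\end{proof}

\begin{lem}[after Jammalamadaka and Janson, 1986]\label{lem:clt}
Let $T_n:=\sum_{i<j\le n}J_n(Z_i,Z_j)$, where $J_n$ is symmetric and
$\E J_n(Z_1,Z_2)=0$. If $\E T_n^2\to\varsigma^2\in[0,\infty)$ and
\[
\omega:=\sup|J_n|+n\sup_z\E|J_n(z,Z_1)|\to0,
\]
then $T_n\dto\cN(0,\varsigma^2)$.
\end{lem}

\begin{proof}
Put $g(z):=(n-1)\E J_n(z,Z_1)$ and
$H(z,z'):=J_n(z,z')-(g(z)+g(z'))/(n-1)$. Then $\E g(Z_1)=\E H(z,Z_1)=0$, and
$T_n$ is the sum of the martingale differences
$\mu_j:=g(Z_j)+\sum_{i<j}H(Z_i,Z_j)$. Also
$\E T_n^2=n\E g^2+\binom n2\E H^2=O(1)$.

We have $|g|\le\omega$, $|H|\le3\omega$ and $\E|H(z,Z_1)|\le3\omega/n$. By
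Schur's test, the integral operator $\mathcal H$ with kernel $H$ has norm at
most $3\omega/n$ on $L_2(P)$. Let $\Gamma(z,z'):=\E[H(z,Z_1)H(z',Z_1)]$ and
$\Gamma_{ik}:=\Gamma(Z_i,Z_k)$. Since $\Gamma(z,z)\le9\omega^2/n$ and
$\Gamma(\cdot,z')=\mathcal H[H(\cdot,z')]$,
\begin{gather*}
\E g^4+n^2\E(\mathcal Hg)^2\le C\omega^2\E g^2\le C\omega^2/n,\\
\E H^4+n\E\Gamma_{11}^2+n^2\E\Gamma_{12}^2\le C\omega^2\E H^2\le C\omega^2/n^2.
\end{gather*}
Conditioning on $Z_j$ and expanding the fourth power gives
\[
\sum_j\E\mu_j^4\le C\big(n\E g^4+n^2\E H^4+n^3\E\Gamma_{11}^2\big)\le C\omega^2.
\]
The sum of the conditional variances of the $\mu_j$ is
\[
n\E g^2+\sum_i(n-i)\big(2\mathcal Hg(Z_i)+\Gamma_{ii}\big)
+2\sum_{i<k}(n-k)\Gamma_{ik}.
\]
It has mean $\E T_n^2$ and uncorrelated summands, so its variance is at most
$C(n^3\E(\mathcal Hg)^2+n^3\E\Gamma_{11}^2+n^4\E\Gamma_{12}^2)\le C\omega^2$.
Thus the sum of fourth moments tends to zero, and the sum of conditional
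variances tends to $\varsigma^2$ in probability. These two conditions suffice
for the martingale central limit theorem (Hall and Heyde, 1980,
Corollary 3.1).
\end{proof}

\subsection{Proof of Lemma \ref{lem:drift}}

\begin{proof}
Since $h_0(x)=F(t\mid x)-F(0\mid x)$, we have $h_0(x)=t\,m(x)$ with
$m(x):=\int_0^1f(ut\mid x)\,du$. The function $m$ is positive, bounded and
$C^1$ on $\B$, with bounded gradient, so it has a Lipschitz extension to the
closed ball. Let $m_b(x):=\int_\B K(x-z)m(z)\,dz$. The Gaussian kernel
satisfies $(z'\theta_0)K(x-z)=(t+b^2\partial_t)K(x-z)$. Integrating this
against $m(z)$ over $\B$ gives the identity
\begin{equation}\label{eq:stein}
h_b=t\,m_b+b^2\,\partial_tm_b .
\end{equation}
By the divergence theorem, with $\nu$ the surface measure,
\[
\partial_tm_b(x)=\int_\B K(x-z)\,\partial_tm(z)\,dz
-\int_{\Sp}K(x-z)\,m(z)\,(z'\theta_0)\,d\nu(z).
\]
In the last integral $|z'\theta_0|\le|t|+\|x-z\|$. The part of $\Sp$ within
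distance $kb$ of $x$ has measure at most $C(kb)^{d-1}$. Summing over the shells
$(k-1)b\le\|x-z\|<kb$ bounds this integral in absolute value by
\[
C\sum_{k\ge1}b^{-d}e^{-(k-1)^2/2}(|t|+kb)(kb)^{d-1}\le C(1+|t|/b).
\]
It also tends to zero uniformly on compact subsets of $\B$. Hence
\begin{equation}\label{eq:mb}
|\partial_tm_b|\le C(1+|t|/b),\qquad |h_b|\le C(|t|+b^2)\qquad\text{on }\B,
\end{equation}
and $m_b\to m$ and $\partial_tm_b\to\partial_tm$ uniformly on compact subsets
of $\B$.

(i) Let $\delta:=\|\theta-\theta_0\|$. We have $tD_\theta\le0$ and
$m_b+\lambda m\ge c\,\ind\{\|x\|\le\frac12\}$ on $\B$. So \eqref{eq:slab},
\eqref{eq:stein} and \eqref{eq:mb} give
\[
M_n(\theta)\le c\int_{\|x\|\le1/2}tD_\theta\,dx+C(b^2+b\delta)\delta .
\]
By rotational symmetry,
$\int_{\|x\|\le1/2}x\,\ind\{x'\theta\ge0\}\,dx=c_d\theta$ for some $c_d>0$. The
integral in the display therefore equals
$c_d\theta_0'(\theta-\theta_0)=-c_d\delta^2/2$. This absorbs $Cb\delta^2$ for
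large $n$, which proves (i).

(ii) Let $\|s\|\le\ell$ and substitute $t=r\tau$. Then
\[
D_{\theta_s}(r\tau,v)=\Delta_s(\tau,v):=\ind\{\tau+v's\ge0\}-\ind\{\tau\ge0\}.
\]
For $v\in\B_0$ this vanishes when $|\tau|>\ell$, and
\begin{equation}\label{eq:Delta}
\int\Delta_s\,d\tau=v's,\quad
\int\tau\Delta_s\,d\tau=-\tfrac12(v's)^2,\quad
\int(\Delta_s-\Delta_{\tilde s})^2d\tau=|v'(s-\tilde s)|.
\end{equation}
By \eqref{eq:stein},
\[
\frac{M_n(\theta_s)}{r^2}=p\int_{\B_0}\int_{-\ell}^{\ell}
\Big[\Big(\tau(m_b+\lambda m)+\frac{b^2}{r}\partial_tm_b\Big)\ind_\B\Big]
(r\tau,v)\;\Delta_s(\tau,v)\,d\tau\,dv .
\]
The bracket does not depend on $s$. It is bounded, by \eqref{eq:mb} and
$r/b\to0$, and converges pointwise to $\tau m(v)+\alpha\partial_tm(v)$. It
therefore converges in $L_1$, and the integral converges uniformly in $s$.
The limit is $\alpha A_1's-\frac12s'Vs$ by \eqref{eq:Delta}, because
$m(v)=f(0\mid v)$ and
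$\partial_tm(v)=\frac12\partial_\epsilon f(0\mid v)+\theta_0'\nabla_xf(0\mid v)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:max}}

\begin{proof}
(i) Let $S:=S(\theta_0,\delta)$. Apply Lemma~\ref{lem:vc} with $\xi_i=X_i$ and
$W_i=(h_b(X_i)+\lambda w_i)\ind_S(X_i)$. By \eqref{eq:slab}, \eqref{eq:mb} and
$b^2\le C\delta$, we may take $L=C(\delta+\lambda)$ and $\rho=\delta$. The
resulting bound is $C(\delta+\lambda)\sqrt{\delta/n}$. The claim follows from
$\lambda/n\le Cr^3$ and $r\le\delta$.

(ii) Let $S:=S(\vartheta,\delta)$. All suprema below are over
$D=D_\theta-D_\vartheta$ with $\|\theta-\vartheta\|\le\delta$. For
$I\subseteq\{1,\dots,n\}$ put $g_I:=\sum_{j\notin I}\zeta_j$. Each ordered pair
$i\ne j$ has $i\in I$ and $j\notin I$ for exactly a quarter of the sets $I$.
Hence
\begin{equation}\label{eq:split}
U_n(D)=\frac1n\sum_jP(\zeta_jD)+\frac{4}{n(n-1)}\cdot\frac1{2^n}\sum_I
\sum_{i\in I}\big[g_I(X_i)D(X_i)-P(g_ID)\big].
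\end{equation}

\emph{The first term.} Put $\kappa(z):=\int_SK(x-z)\,dx$ and
$W_j:=w_j\kappa(X_j)$. Given the sample, draw independent points $\xi_j\in S$
with densities $K(\cdot-X_j)/\kappa(X_j)$. The pairs $(W_j,\xi_j)$ are i.i.d.,
and since $D$ vanishes on $\B\setminus S$,
\[
P(k_jD)=\E[W_jD(\xi_j)\mid Z_1,\dots,Z_n].
\]
By \eqref{eq:slab}, $\kappa\le\delta/b$ and $\E\kappa(X_1)\le P(S)\le C\delta$,
so $\E|W_1|^k\le C(\delta/b)^kb$. Conditional Jensen's inequality and
Lemma~\ref{lem:vc}, with $L=C\delta/b$ and $\rho=b$, give
\[
\Big\|\sup_D\Big|\frac1n\sum_jP(\zeta_jD)\Big|\Big\|_q
\le\frac{C\delta}{\sqrt{nb}}.
\]

\emph{The second term.} Fix $I$. For each $x$ we have
$\E|k_1(x)|^k\le Cb^{-dk}b^d$. Lemma~\ref{lem:vc} for the constant function,
with $L=Cb^{-d}$ and $\rho=b^d$, therefore gives
\begin{equation}\label{eq:pointwise}
\sup_x\|g_I(x)\|_q\le C\sqrt{n/b^d}.
\end{equation}
Now condition on $(Z_j)_{j\notin I}$. This fixes $g_I$ and leaves
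$(X_i)_{i\in I}$ i.i.d. Take $\xi_i=X_i$ and $W_i=g_I(X_i)\ind_S(X_i)$. By
H\"older's inequality and \eqref{eq:slab}, Lemma~\ref{lem:vc} applies with
$\rho=\delta$ and $L^q=C\,P(|g_I|^q\ind_S)/\delta$. By Fubini's theorem and
\eqref{eq:pointwise}, $\|L\|_q\le C\sqrt{n/b^d}$. Removing the conditioning,
\[
\Big\|\sup_D\Big|\sum_{i\in I}\big[g_I(X_i)D(X_i)-P(g_ID)\big]\Big|\Big\|_q
\le C\|L\|_q\sqrt{n\delta}\le Cn\sqrt{\delta/b^d}.
\]
Inserting both bounds into \eqref{eq:split} proves the first inequality in
(ii). The second follows from \eqref{eq:band}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gauss}}

\begin{proof}
We work on $\{s\in\theta_0^\perp:\|s\|\le\ell\}$, and allow constants to
depend on $\ell$. It suffices to prove stochastic equicontinuity and
convergence of the finite-dimensional distributions (VW, Theorems 1.5.4 and
1.5.7).

\emph{Equicontinuity.} Fix $\eta\in(0,1)$ and cover the index set by
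$C\eta^{1-d}$ balls of radius $\eta$. Any two points within distance $\eta$
lie together in one of the doubled balls. Projection onto the closed unit ball
is a contraction, so $\|\theta_s-\theta_{\tilde s}\|\le r\|s-\tilde s\|$. For
large $n$, apply Lemma~\ref{lem:max}(ii) with $\delta=2\eta r$ to each doubled
ball and add the $q$-th moments. Since $q=2d$, this gives
\[
\E\sup_{\|s-\tilde s\|\le\eta}
\big|r^{-2}U_n(D_{\theta_s}-D_{\theta_{\tilde s}})\big|^q
\le C\eta^{1-d}\eta^{q/2}=C\eta .
\]

\emph{Variance.} Fix a finite linear combination
$D:=\sum_la_lD_{\theta_{s_l}}$, and allow constants to depend on the $a_l$.
Put $\Delta:=\sum_la_l\Delta_{s_l}$, $\bar s:=\sum_la_ls_l$,
$S:=S(\theta_0,\ell r)$ and $u_{ij}:=\zeta_j(X_i)D(X_i)$. Then
\begin{equation}\label{eq:u}
|u_{ij}|\le C\big(1+K(X_i-X_j)\big)\ind_S(X_i).
\end{equation}
Since $\E[u_{ij}\mid Z_i]=0$, we have $\E u_{ij}u_{kl}=0$ unless $l=j$ or
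$(k,l)=(j,i)$. Therefore
\begin{equation}\label{eq:var}
\E U_n(D)^2=\frac{(n-2)\Var P(k_1D)+\E u_{12}^2+\E u_{12}u_{21}}{n(n-1)}.
\end{equation}
We evaluate the three terms in turn, using $w_1^2=\frac14$.

First, $P(k_1D)=w_1\psi(X_1)$, where $\psi(z):=\int_\B K(x-z)D(x)\,dx$. Its
mean $P(h_bD)$ is $O(r^2)$ by \eqref{eq:mb}. For $u\in\R$ and $v\in\B_0$,
\[
\frac br\psi(bu,v)=\iint\phi\Big(u-\frac{r\tau}b\Big)\phi_{d-1}(z)\,
\Delta(\tau,v+bz)\,\ind_\B(r\tau,v+bz)\,d\tau\,dz,
\]
where $|\tau|\le\ell$ and $z\in\theta_0^\perp$. Since $r/b\to0$, this is at
most $Ce^{-u^2/4}$ in absolute value. For all but finitely many $\tau$, the
function $\Delta(\tau,\cdot)$ is continuous at $v$. The display therefore
converges to $\phi(u)\,v'\bar s$, by dominated convergence and
\eqref{eq:Delta}. A second use of dominated convergence gives
\[
\frac b{r^2}\Var P(k_1D)\to\frac p4\int\phi(u)^2du\int_{\B_0}(v'\bar s)^2dv
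=\bar s'\Omega\bar s .
\]

Second, $\E u_{12}^2=p\int_\B D(x)^2\Var k_1(x)\,dx$. The function
\[
b^d\Var k_1(x)=\frac{b^d}{4p}\int_\B K(x-z)^2dz-b^dh_b(x)^2
\]
is bounded, and tends to $(4\pi)^{-d/2}/(4p)$ uniformly on compact subsets of
$\B$. Substituting $t=r\tau$,
\[
\frac{b^d}{r}\E u_{12}^2\to\frac{(4\pi)^{-d/2}}4\int_{\B_0}\int\Delta^2d\tau\,dv
=\Var\sum_la_lG(s_l).
\]
The equality follows by polarization from the last formula in
\eqref{eq:Delta}, since $\Delta_0=0$.

Third, \eqref{eq:slab} and \eqref{eq:u} give
\[
\E|u_{12}u_{21}|\le Cb^{-d}\int_S\int_S\big(1+K(x-z)\big)dx\,dz
\le Cb^{-d}r^2/b=o(r/b^d).
\]

By \eqref{eq:local}, $1/(nbr^2)\to\beta^2$ and $1/(n^2b^dr^3)\to\gamma^3$. So
\eqref{eq:var} yields
\[
r^{-4}\,\E U_n(D)^2\to\Var\sum_la_l\big(\beta N's_l+\gamma^{3/2}G(s_l)\big).
\]

\emph{Normality.} The variable $r^{-2}U_n(D)$ is the statistic $T_n$ of
Lemma~\ref{lem:clt} for $J_n(Z_1,Z_2):=(u_{12}+u_{21})/(n(n-1)r^2)$. By
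\eqref{eq:u} and \eqref{eq:band},
\[
\omega\le\frac{C}{n^2b^dr^2}+\frac{C}{nr^2}\le C(r+b)\to0 .
\]
Lemma~\ref{lem:clt} and the Cram\'er--Wold device complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}
Let $\Theta_k:=\{\theta\in\Sp:2^{k-1}r<\|\theta-\theta_0\|\le2^kr\}$. Since
$b^2\le Cr$, Lemma~\ref{lem:drift}(i) gives $M_n\le-c4^kr^2$ on $\Theta_k$ for
all $k\ge k_0$, where $k_0$ does not depend on $n$. The left side of
\eqref{eq:decomp} is nonnegative at $\hat\theta$. By Markov's inequality and
Lemma~\ref{lem:max} with $\vartheta=\theta_0$ and $\delta=2^kr$,
\[
\Pr(\hat\theta\in\Theta_k)
\le\frac{\E\sup_{\|\theta-\theta_0\|\le2^kr}|R_n(\theta)+U_n(D_\theta)|}
{c4^kr^2}\le C2^{-k/2}.
\]
Summing gives $\Pr(\|\hat\theta-\theta_0\|>2^kr)\le C2^{-k/2}$ for all
$k\ge k_0$, so $\|\hat\theta-\theta_0\|=O_p(r)$.

Each of the three particular bandwidths satisfies $nb^d\to\infty$. Up to
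factors tending to one, they give the following values.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$d$ & $b^2$ & $(nb)^{-1/2}$ & $(n^2b^d)^{-1/3}$ & $(\alpha,\beta,\gamma)$\\
\midrule
$\le3$ & $n^{-2/5}$ & $n^{-2/5}$ & $n^{-(10-d)/15}$ & $(1,1,0)$\\
$4$ & $n^{-2/5}$ & $n^{-2/5}$ & $n^{-2/5}$ & $(1,1,1)$\\
$5$ & $n^{-4/11}$ & $n^{-9/22}$ & $n^{-4/11}$ & $(1,0,1)$\\
$\ge6$ & $n^{-2/d}(\log n)^{4/d}$ & $\le n^{-5/12}$ & $(n\log^2n)^{-1/3}$
& $(1,0,0)$\\
\bottomrule
\end{tabular}
\end{center}
In every row we may take $r=b^2$. This gives the stated rates, and
\eqref{eq:local} holds with the limits in the last column.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dist}}

\begin{proof}
By \eqref{eq:decomp} and Lemmas~\ref{lem:drift}(ii), \ref{lem:max}(i) and
\ref{lem:gauss}, the process
\[
\mathbb Z_n(s):=\frac{n}{(n-1)r^2}\big(Q_n(\theta_s)-Q_n(\theta_0)\big)
\]
converges weakly, in the supremum norm on each bounded set, to the process
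$\mathbb Z$ maximized in \eqref{eq:limit}.

By scaling, $\E\sup_{\|s\|\le2^k}|G(s)|=C2^{k/2}$. Hence
$\sum_k2^{-k}\sup_{\|s\|\le2^k}|G(s)|$ is finite almost surely, and
$G(s)=o(\|s\|)$ at infinity. So the continuous process $\mathbb Z$ tends to
$-\infty$ and attains its maximum. If $\gamma=0$, the maximizer is unique by
strict concavity and equals $V^-(\alpha A_1+\beta N)$. If $\gamma>0$, it is
unique by Lemma 2.6 of Kim and Pollard (1990): a continuous Gaussian process
on a $\sigma$-compact metric space, with
$\Var(\mathbb Z(s)-\mathbb Z(\tilde s))>0$ for all $s\ne\tilde s$, almost
surely has at most one maximizer.

By Theorem~\ref{thm:rate}, $\theta_0'\hat\theta\pto1$. On the event
$\theta_0'\hat\theta>0$ put $\hat s:=\Pi\hat\theta/(r\,\theta_0'\hat\theta)$,
and put $\hat s:=0$ otherwise. Then $\hat s=O_p(1)$. On that event
$\theta_{\hat s}=\hat\theta$, so $\hat s$ maximizes $\mathbb Z_n$ with
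probability tending to one. The argmax theorem (VW, Theorem 3.2.2) states that
if processes converge weakly on every compact set to a continuous process
with a unique maximizer, then any tight sequence that maximizes them up to
$o_p(1)$ converges in distribution to that maximizer. Since
\[
r^{-1}\Pi(\hat\theta-\theta_0)=(\theta_0'\hat\theta)\,\hat s,
\]
this proves \eqref{eq:limit}. Parts (i)--(iii) follow by inserting the values
of $(\alpha,\beta,\gamma)$ from the table above. In part (iii) the limit is a
constant, so the convergence is in probability.
\end{proof}

\end{document}
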